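# Sparse Covariance Matrix Estimation with Less Than One Bit per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dithered bits per entry are known to suffice for estimating a sparse covariance matrix at nearly the full-data rate. We determine what is possible with fewer bits. Suppose that each of $n$ sub-Gaussian samples in $\mathbb R^d$ is encoded in $\beta d$ bits by an arbitrary quantizer, where $\beta\le1$, and that the covariance matrix has at most $s\le\sqrt d$ non-zero entries per column. Up to logarithmic factors, the minimax operator norm error is
$$\min\Big\{1,\ \frac{s}{\sqrt{n\beta}}+\frac{\sqrt s}{\beta\sqrt n}\Big\}.$$
Thus only the total number of bits matters down to $1/s$ bits per entry, and no further. The rate is faster, by a factor of up to $\sqrt s$, than anything attainable from uniformly subsampled coordinates. It is achieved by the uniformly dithered 1-bit quantizer under a non-uniform sampling schedule. The lower bound covers all vector quantizers and all unquantized linear sketches of dimension $\beta d$, even with feedback. We also determine the rate for every larger $s$, where feedback can save a factor of $d^{1/3}$ in sample size, and the rate of memoryless quantization under approximate sparsity.

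## 1 Introduction

Coarse quantization is attractive when data are cheap to collect but expensive to digitize, store or transmit. For covariance estimation it costs little. Dirksen, Maly and Rauhut [14] showed that two dithered bits per entry give a nearly minimax estimator. Chen, Wang, Ng and Wang [10] carried this result to high dimensions. If the covariance matrix has $s$-sparse columns, their thresholding estimator has operator norm error of order $s\log n\sqrt{\log d/n}$. This is within a factor $\log n$ of the full-data minimax rate [8].

Two bits per entry are still $2d$ bits per sample, and two basic questions remain.

The first is whether these bits are needed. The lower bounds in [10] concern regression and matrix completion under one particular quantizer. They do not exclude a much cheaper encoding that exploits sparsity.

The second is whether samples can replace bits. A heuristic in [10, Section 1.3] suggests that few bits from many samples are as informative as many bits from few samples. For covariance estimation there is an apparent obstruction. Keeping a fraction $\beta$ of the coordinates keeps only a fraction $\beta^2$ of the pairs. This points to the rate $s/(\beta\sqrt n)$, which is what thresholding achieves with randomly missing data [7].

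This paper answers both questions, and shows that $s/(\beta\sqrt n)$ is not the minimax rate. Write $B=\beta d$ for the number of bits per sample. Omitting logarithmic factors, our results are as follows.

- In Section 2, we construct a memoryless scheme from dithered 1-bit measurements. If $\max_j\sum_i|\sigma^*_{ij}|^q\le s$ for some $0\le q<1$, its error is
$$\varepsilon_q:=s\,(n\beta)^{-\frac{1-q}{2}}+s^{\frac1{2-q}}(n\beta^2)^{-\frac{1-q}{2-q}}.\tag{1.1}$$
For $\beta\asymp1$ this is the rate in [10]. For $q=0$ it is $s/\sqrt{n\beta}+\sqrt s/(\beta\sqrt n)$.

- In Section 3, we allow the quantizer to depend on earlier messages. For $q=0$ we obtain the further bound $\sqrt{d/(n\beta)}+\sqrt s/(\beta\sqrt n)$.

- In Section 4, we prove matching lower bounds over all quantizers, and also over unquantized linear sketches. We further prove that uniform subsampling cannot attain the minimax rate with any estimator.

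For $s$-sparse columns, error $\varepsilon$ therefore requires, and is attained with, $\varepsilon^{-2}$ times the following number of samples.

| Regime | Memoryless | With feedback |
|---|---|---|
| $\beta\le1/s$ | $s/\beta^2$ | $s/\beta^2$ |
| $\beta\ge1/s$ and $s\le\sqrt d$ | $s^2/\beta$ | $s^2/\beta$ |
| $\beta\ge1/s$ and $s\ge\sqrt d$ | $\min\{s^2/\beta,\ d/\beta^2\}$ | $d/\beta+s/\beta^2$ |

Section 5 gives an overview of the techniques and Section 6 concludes. The proofs are in Appendices A–C, and related work is compared in Appendix D.

### 1.1 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. The sub-Gaussian norm of a random vector is $\|X\|_{\psi_2}=\sup_{\|v\|=1}\|v^TX\|_{\psi_2}$. The $r$-th singular value is $\sigma_r(\cdot)$. Hard thresholding is $\mathcal T_\zeta(x)=x\mathbb 1(|x|\ge\zeta)$, and $[x]_\gamma$ is $x$ clipped to $[-\gamma,\gamma]$. Both act entrywise.

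The letters $c,C$ and the symbols $\lesssim,\asymp$ stand for absolute constants. We put
$$L=\lceil C_0\log(nd)\rceil,$$
where the absolute constant $C_0$ is chosen last. A quantity is *negligible*, written negl, if it is at most $C(nd)^Ce^{-cL}$. For large $C_0$, each such quantity below is at most $(nd)^{-10}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability.

**Proposition 1** (Matrix Bernstein and Chernoff inequalities [22, Theorems 6.1.1 and 5.1.1])**.** *Let $Y_i$ be independent random matrices with at most $d$ rows and columns, and with $\|Y_i\|\le R$.*

(a) *If $\|\sum_i\mathbb EY_iY_i^T\|\le v$ and $\|\sum_i\mathbb EY_i^TY_i\|\le v$, then w.h.p. $\|\sum_i(Y_i-\mathbb EY_i)\|\lesssim\sqrt{vL}+RL$.*

(b) *If the $Y_i$ are positive semi-definite, then w.h.p. $\|\sum_iY_i\|\lesssim\|\sum_i\mathbb EY_i\|+RL$.*

The samples $X_1,\dots,X_n$ are i.i.d. copies of $X\in\mathbb R^d$, and $\Sigma^*=\mathbb EXX^T=[\sigma^*_{ij}]$.

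**Assumption 1.** *We have $\mathbb EX=0$ and $\|X\|_{\psi_2}\le3$. For given $0\le q<1$ and $s\ge3$,*
$$\max_j\sum_i|\sigma^*_{ij}|^q\le s.$$
*When $q=0$, the sum counts non-zero entries and we take $s\le d$.*

The bound on $\|X\|_{\psi_2}$ fixes the scale. It implies $\|\Sigma^*\|\le9$.

### 1.2 Quantization Schemes

Let $2\le B\le d$ be an integer and $\beta=B/d$. A *$B$-bit protocol* replaces $X_t$ by the message $M_t=Q_t(X_t)$, where $Q_t$ is any measurable map with at most $2^B$ values. The maps may depend on a random seed that is shared with the estimator.

The protocol is *memoryless* if $Q_t$ depends only on the seed. It has *feedback* if $Q_t$ may also depend on $M_1,\dots,M_{t-1}$. The corresponding minimax risks $\mathcal R^{\rm ml}$ and $\mathcal R^{\rm fb}$ are
$$\inf_{\text{protocol},\,\widehat\Sigma}\ \sup_X\ \mathbb E\|\widehat\Sigma-\Sigma^*\|,$$
where the supremum is over Assumption 1. A *linear protocol* is defined in the same way, except that $Q_t:\mathbb R^d\to\mathbb R^B$ is linear and its output is not quantized.

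Our upper bounds use the quantizer of [10, 14]. Put $\gamma=\sqrt L$ and $m=\lfloor B/2\rfloor$. Draw independent dithers $\Gamma_{t1},\Gamma_{t2}$ uniformly from $[-\gamma,\gamma]^d$, and let
$$\dot X_{t1}=\operatorname{sign}(X_t+\Gamma_{t1}),\qquad\dot X_{t2}=\operatorname{sign}(X_t+\Gamma_{t2}).$$
For $|I|,|J|\le m$, a *query to $(I,J)$* takes a fresh sample and transmits the entries of $\dot X_{t1}$ in $I$ and those of $\dot X_{t2}$ in $J$.

Given $X_t$, all these signs are independent, and $\gamma\dot X_{t1}$ and $\gamma\dot X_{t2}$ have mean $[X_t]_\gamma$. Since $[X_t]_\gamma=X_t$ w.h.p.,
$$\|\gamma^2\,\mathbb E\dot X_{t1}\dot X_{t2}^T-\Sigma^*\|=\mathrm{negl},\qquad\|\mathbb E\dot X_{t1}\dot X_{t1}^T\|\le2.\tag{1.2}$$

### 1.3 Intuition and Heuristic

Let $q=0$. If the queries are spread evenly, every entry is estimated to accuracy $\zeta\approx1/(\beta\sqrt n)$. Thresholding discards the entries below $\zeta$. These can add up coherently to an error of $s\zeta$. Independent centered errors of the same size would contribute only $\sqrt s\,\zeta$, so it pays to convert bias into variance.

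Spend the same budget again on a random fraction $p$ of the pairs. These are now estimated to accuracy $\sqrt p\,\zeta$. Multiplying the resulting corrections by $1/p$ makes them unbiased for the corrections of all pairs. Their variance per row is $s(\sqrt p\,\zeta)^2/p=s\zeta^2$, which does not depend on $p$. Doing this for $p=1/2,1/4,\dots$ reduces the bias to $s\sqrt p\,\zeta$ at a logarithmic cost.

The process ends at $p=\max\{1/s,\beta\}$. At $p=1/s$ the bias has reached the noise level. At $p=\beta$ the accuracy is $1/\sqrt{n\beta}$, and a typical coordinate appears in only $n\beta$ messages. These two limits give the two terms of the rate.

## 2 Memoryless Quantization

Suppose $n\beta^2\ge CL^4$, and set
$$g=\lceil d/m\rceil\asymp1/\beta,\qquad N=\lfloor cn\beta^2/L\rfloor,\qquad\zeta_\ell=4L^{3/2}(2^\ell N)^{-1/2}.\tag{2.1}$$
Then $\zeta_0\le1$. Let $\ell_*$ be the largest integer $\ell\ge0$ such that
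$$2^{-\ell}\ge\beta\qquad\text{and}\qquad s\zeta_\ell^{2-q}\ge\zeta_0^2.\tag{2.2}$$
The scheme has three steps.

1. **Partition.** Give each row index an independent uniform label in $\{1,\dots,g\}$. Split each label class into as few sets of size at most $m$ as possible. This gives at most $2g$ sets $I_a$. Independently, partition the column indices into sets $J_b$ in the same way. We write $F_{ab}$ for the $I_a\times J_b$ block of a matrix $F$.

2. **Sampling.** Each block independently draws a level $\ell_{ab}\in\{0,\dots,\ell_*\}$ with $\mathbb P(\ell_{ab}\ge\ell)=2^{-\ell}$ for $\ell\le\ell_*$. It then receives $2^{\ell_{ab}}N$ queries to $(I_a,J_b)$. If this needs more than $n$ samples in total, the output is zero.

3. **Thresholding.** For $\ell\le\ell_{ab}$, let $\breve\Sigma^{(\ell)}_{ab}$ be the average of $\gamma^2(\dot X_{t1}\dot X_{t2}^T)_{ab}$ over the first $2^\ell N$ queries of the block. Put $S^{(\ell)}_{ab}=\mathcal T_{\zeta_\ell}\breve\Sigma^{(\ell)}_{ab}$.

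The estimator is
$$\widehat\Sigma_{ab}=S^{(0)}_{ab}+\sum_{\ell=1}^{\ell_{ab}}2^\ell\big(S^{(\ell)}_{ab}-S^{(\ell-1)}_{ab}\big).\tag{2.3}$$
The schedule is fixed before any data are seen, and the estimator does not use the values of the dithers.

**Theorem 1.** *Under Assumption 1, if $n\beta^2\ge CL^4$, then w.h.p.*
$$\|\widehat\Sigma-\Sigma^*\|\lesssim L^5\varepsilon_q.\tag{2.4}$$
*If also $n\beta^2\ge L^2d$, then w.h.p. the unthresholded estimator satisfies*
$$\|\breve\Sigma^{(0)}-\Sigma^*\|\lesssim L^2\sqrt{d/(n\beta^2)}.\tag{2.5}$$

As in [10], the proof of (2.4) needs only the individual coordinates of $X$ to be sub-Gaussian. The bound (2.5) is the familiar rate without sparsity; compare [4].

## 3 Quantization with Feedback

In this section $q=0$. We first show that, even without feedback, the term $s/\sqrt{n\beta}$ can be confined to a few directions.

**Lemma 1.** *Let Assumption 1 hold with $q=0$, let $n\beta^2\ge CL^3$, and put $\delta_1=CL^5\sqrt{s/(n\beta^2)}$. A memoryless protocol with $n/2$ samples yields a symmetric matrix $\widetilde\Sigma$ such that w.h.p.*
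$$\Sigma^*-\widetilde\Sigma=\Delta_1+\Delta_2,\qquad\|\Delta_1\|\le\delta_1,\qquad\|\Delta_2\|_{\rm F}\le\delta_1\sqrt{B/L}.$$

The error therefore has at most $B/L$ singular values above $2\delta_1$. Feedback lets us locate and remove them.

**Theorem 2.** *Under Assumption 1 with $q=0$, there is a $B$-bit protocol with feedback such that w.h.p.*
$$\|\widehat\Sigma-\Sigma^*\|\lesssim L^5\Big(\frac{\sqrt s}{\beta\sqrt n}+\sqrt{\frac d{n\beta}}\Big).$$
*Every transmitted bit is the sign of a uniformly dithered linear measurement, and feedback is used $O(L^3)$ times.*

## 4 Information-theoretic Lower Bounds

**Theorem 3.** *For every $0\le q<1$,*
$$\mathcal R^{\rm ml}\gtrsim L^{-2}\min\Big\{1,\ \sqrt{\frac d{n\beta^2}},\ \varepsilon_q\Big\}.\tag{4.1}$$
*For $q=0$,*
$$\mathcal R^{\rm fb}\gtrsim L^{-2}\min\Big\{1,\ \frac{\sqrt s}{\beta\sqrt n}+\frac{\min\{s,\sqrt d\}}{\sqrt{n\beta}}\Big\}.\tag{4.2}$$
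*Both bounds hold already for Gaussian data. They also hold for linear protocols.*

Together with Theorems 1 and 2, this gives our main conclusion.

**Corollary 1** (Minimax rates)**.** *The inequalities (4.1) and (4.2) hold in the reverse direction with $L^5$ in place of $L^{-2}$. This is true for both $B$-bit and linear protocols.*

**Remark 1.** Let $q=0$ and $s\le\sqrt d$, and ignore logarithmic factors. The total number of bits needed for error $\varepsilon$ is
$$nB\approx\frac d{\varepsilon^2}\Big(s^2+\frac s\beta\Big).$$
Hence the scheme of [10] uses an optimal total number of bits, although the answer can be written down in about $ds$ bits. The same total can be spread over up to $s$ times as many samples without loss. Beyond that point it must grow. Corollary 1 also shows that, at every compression ratio, a dithered sign is worth as much as a real-valued linear measurement.

The uneven schedule in Section 2 cannot be replaced by uniform subsampling.

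**Theorem 4.** *Let $q=0$, $8L\le s\le\sqrt d$ and $n\ge L^4s^2/\beta^3$. Suppose that each sample is observed exactly on an independent, uniformly random set of $B$ coordinates. Then every estimator has worst-case risk at least $cs/(\beta\sqrt n)$.*

Up to logarithmic factors, this exceeds the minimax risk by the factor $\min\{\sqrt s,\beta^{-1/2}\}$.

## 5 An Overview of the Techniques

### 5.1 Upper Bounds

The estimator (2.3) is a randomized telescoping sum of the kind introduced for Monte Carlo methods [20]. Requesting random precisions also appears in precision sampling [3]. The use of centered sampling errors to approximate a matrix in operator norm goes back to [2].

Our entries are sampled in blocks, so their errors are dependent. The random partition controls this dependence, and the price is of the same order as the first term of (1.1).

For Lemma 1 we remove that price by repeatedly resampling the residual, as in the golfing scheme [16]. Here it helps that the data are binary: nonlinear functions of weakly correlated bits remain weakly correlated. Theorem 2 then follows from a noisy power iteration (compare [17]) that needs no spectral gap.

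### 5.2 Lower Bounds

We write a Gaussian sample as $X=W+Z$, where $Z$ is white noise, and regard $Z$ as part of the quantizer. The smoothed quantizer has total first-order sensitivity $O(B)$ and total second-order sensitivity $O(B^2)$ at every value of $W$. The second bound gives the term $\sqrt s/(\beta\sqrt n)$.

The term $s/\sqrt{n\beta}$ is harder. Following Cai and Zhou [8], we test whether a row of $\Sigma^*$ vanishes off the diagonal or has a random sparse support. Their second moment calculation relies on independent observations, which feedback destroys. We show instead that the posterior of the support stays diffuse while a row receives few bits. The posterior mean of the row then stays small, and so does the evidence in each new message.

## 6 Concluding Remarks

We have determined how samples and bits trade against each other in sparse covariance matrix estimation. They are interchangeable down to $1/s$ bits per entry when $s\le\sqrt d$, and feedback gives a polynomial gain only when $s>\sqrt d$.

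Three limitations remain. The bounds match only up to powers of $\log(nd)$, which we have not optimized. The feedback rate is determined only for $q=0$. Finally, each sample is encoded once, so protocols that revisit a sample are not covered. It would also be interesting to find the rate for sparse precision matrices, whose entries cannot be estimated one pair of coordinates at a time.

## A Proofs: Memoryless Quantization

Blocks are padded with zeros whenever they are added as $d\times d$ matrices.

**Lemma 2.** *Let $F$ be a fixed $d\times d$ matrix whose rows and columns have norm at most $\nu$. W.h.p. over the partitions, for all $a,b$,*
$$\|F_{I_a,:}\|+\|F_{:,J_b}\|\lesssim\sqrt\beta\,\|F\|+\sqrt L\,\nu,$$
$$\|F_{ab}\|\lesssim\beta\|F\|+\sqrt{\beta L}\,\nu+L\|F\|_{\max}.$$

**Proof.** Passing to a submatrix cannot increase the norm, so it suffices to treat whole label classes $I$ and $J$. Each index belongs to $I$ independently with probability $1/g\le\beta$. Proposition 1(b), applied to $\sum_i\mathbb 1(i\in I)F_{i,:}^TF_{i,:}$, gives
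$$\|F_{I,:}\|^2\lesssim\beta\|F\|^2+L\max_i\|F_{i,:}\|^2.\tag{A.1}$$
This and its transpose prove the first claim.

Applied to a single column, (A.1) gives $\|F_{I,j}\|^2\lesssim\beta\nu^2+L\|F\|_{\max}^2$. Now condition on $I$ and apply (A.1) to $F_{I,:}^T$ and $J$. This gives
$$\|F_{I,J}\|^2\lesssim\beta\|F_{I,:}\|^2+L\max_j\|F_{I,j}\|^2,$$
and the second claim follows. $\square$

**Proof of Theorem 1.** The variables $2^{\ell_{ab}}$ are independent, bounded by $1/\beta\le g^2$, and have mean at most $1+\ell_*\le L$. By Proposition 1(b), their sum is $O(Lg^2)$ w.h.p. Hence $n$ samples suffice if $c$ in (2.1) is small.

For the analysis, give every block its own sequence of $2^{\ell_*}N$ queries, of which the protocol reads an initial segment. The full matrices $\breve\Sigma^{(\ell)}$ and $S^{(\ell)}$ are then defined for all $\ell\le\ell_*$. Given the partitions, they are independent of the levels.

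By Hoeffding's inequality and (1.2), w.h.p. $\|\breve\Sigma^{(\ell)}-\Sigma^*\|_{\max}\le\zeta_\ell/2$ for all $\ell$. On this event, an entry that survives thresholding has $|\sigma^*_{ij}|\ge\zeta_\ell/2$, and an entry that does not has $|\sigma^*_{ij}|\le3\zeta_\ell/2$. Define
$$F^{(\ell)}=\big[\min\{|\sigma^*_{ij}|,\zeta_\ell\}\big],\qquad D^{(\ell)}=S^{(\ell)}-S^{(\ell-1)}.$$
Then, entrywise,
$$|S^{(\ell)}-\Sigma^*|\le\tfrac32F^{(\ell)},\qquad|D^{(\ell)}|\le4F^{(\ell)}.\tag{A.2}$$
The matrix $F^{(\ell)}$ is deterministic and symmetric. By Assumption 1, its row sums, and hence its norm, are at most $s\zeta_\ell^{1-q}$. Its rows have norm at most $\sqrt s\,\zeta_\ell^{1-q/2}$.

Write $\zeta_*=\zeta_{\ell_*}$. By (2.3),
$$\widehat\Sigma-\Sigma^*=R_0+\sum_{\ell=1}^{\ell_*}R_\ell,$$
where
$$R_0=S^{(\ell_*)}-\Sigma^*,\qquad R_\ell=\sum_{a,b}\big(2^\ell\mathbb 1(\ell_{ab}\ge\ell)-1\big)D^{(\ell)}_{ab}.$$

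*Bound of $R_0$.* Entrywise domination by a non-negative matrix implies domination in operator norm. So (A.2) gives $\|R_0\|\lesssim s\zeta_*^{1-q}$.

*Bound of $R_\ell$.* Put $p=2^{-\ell}\ge\beta$, and condition on the partitions and the queries. The summands of $R_\ell$ are independent and centered. By (A.2), Proposition 1(a) applies with
$$R=\frac4p\max_{a,b}\|F^{(\ell)}_{ab}\|,\qquad v=\frac{16}p\max_{a,b}\big\{\|F^{(\ell)}_{I_a,:}\|^2,\ \|F^{(\ell)}_{:,J_b}\|^2\big\}.$$
Lemma 2, the inequality $\beta\le p$ and the identity $\zeta_\ell=\sqrt p\,\zeta_0$ give, w.h.p.,
$$\begin{aligned}\|R_\ell\|&\lesssim L^2\Big(\sqrt{\beta/p}\;s\zeta_\ell^{1-q}+\sqrt{s/p}\;\zeta_\ell^{1-q/2}+\zeta_\ell/p\Big)\\&=L^2\Big(\sqrt\beta\,\zeta_0\,s\zeta_\ell^{-q}+\sqrt s\,\zeta_0\zeta_\ell^{-q/2}+\zeta_0^2/\zeta_\ell\Big).\end{aligned}$$
We have $\zeta_\ell\ge\zeta_*$, and (2.2) says that $\sqrt\beta\,\zeta_0\le\zeta_*$ and $\zeta_0^2\le s\zeta_*^{2-q}$. So each of the three terms in parentheses is at most $s\zeta_*^{1-q}$.

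Summing over the levels gives $\|\widehat\Sigma-\Sigma^*\|\lesssim L^3s\zeta_*^{1-q}$. Since $\ell_*$ is maximal,
$$\zeta_*\le\sqrt2\max\big\{\sqrt\beta\,\zeta_0,\ (\zeta_0^2/s)^{1/(2-q)}\big\}.$$
Substituting $\zeta_0\asymp L^2/(\beta\sqrt n)$ proves (2.4).

Finally, given the partitions, $\breve\Sigma^{(0)}$ is a sum of independent matrices of norm at most $\gamma^2m/N$. By (1.2), we can take $v=2\gamma^4d/N$ in Proposition 1(a). The error is therefore $O(\gamma^2\sqrt{dL/N}+\gamma^2mL/N)$, which gives (2.5). $\square$

## B Proofs: Quantization with Feedback

### B.1 Reduction to a Low-rank Error

**Lemma 3.** *Fix $j$ and a number of samples. For each $i$, let $f_i$ be any function of the sequence $(\dot X_{t1,i}\dot X_{t2,j})_t$. Then*
$$\operatorname{Cov}(f)\preceq3\operatorname{diag}(\operatorname{Var}f_i).$$
*The same holds with the roles of rows and columns exchanged.*

**Proof.** The vector $b_t=\dot X_{t2,j}\dot X_{t1}$ has $\mathbb Eb_tb_t^T\preceq2I$ and $|\mathbb Eb_{t,i}|\le1/2$, by (1.2). Its correlation matrix $P$ therefore satisfies $P\preceq3I$. By the Schur product theorem, every Hadamard power $P^{\circ l}$ with $l\ge1$ satisfies the same bound.

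Let $\tilde b_{t,i}$ be the standardized entries. Since they take only two values, we can expand
$$f_i=\sum_T\hat f_i(T)\prod_{t\in T}\tilde b_{t,i}.$$
Put $D_T=\operatorname{diag}(\hat f_i(T))$. Independence over $t$ gives
$$\operatorname{Cov}(f)=\sum_{T\ne\emptyset}D_TP^{\circ|T|}D_T\preceq3\sum_{T\ne\emptyset}D_T^2=3\operatorname{diag}(\operatorname{Var}f_i).\qquad\square$$

We also use spectral truncation, following [19]. Let $Y_i$ satisfy the variance conditions of Proposition 1(a), with no condition on $\|Y_i\|$. Let $Y_i'$ be $Y_i$ with its singular values clipped at $R=\sqrt{v/L}$. Then w.h.p.
$$\Big\|\sum_iY_i'-\sum_i\mathbb EY_i\Big\|\lesssim\sqrt{vL}.\tag{B.1}$$
Indeed, applying $|x-[x]_R|\le x^2/R$ to the symmetric dilations bounds the bias by $v/R$. Proposition 1(a) bounds the fluctuation.

**Proof of Lemma 1.** Use $N=\lfloor cn\beta^2/L^3\rfloor$ in the definition of $\zeta_\ell$, so that $\zeta_0\asymp L^3/(\beta\sqrt n)$. Let $\ell_1$ be the largest $\ell\ge0$ with $2^{-\ell}\ge C_1L\beta$, where $C_1$ is a large constant. Put $\ell_1=0$ if there is no such $\ell$.

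**I.** Query every block $N$ times, let $T_0=S^{(0)}$, and condition on this matrix. We may assume that it satisfies (A.2). For $\ell\ge1$, define $T_\ell=\mathbb ES^{(\ell)}$, where the expectation is over fresh queries. This matrix does not depend on the partitions. By (A.2),
$$\|\Sigma^*-T_{\ell_1}\|_{\rm F}^2\lesssim ds\zeta_{\ell_1}^2\lesssim LBs\zeta_0^2.\tag{B.2}$$

**II.** Fix $1\le\ell\le\ell_1$, and put $p=2^{-\ell}$ and $D=T_\ell-T_{\ell-1}$. From $2^\ell N$ fresh queries to a block, we can form the unbiased estimate $\widehat D_{ab}=S^{(\ell)}_{ab}-S^{(\ell-1)}_{ab}$ of $D_{ab}$. For $\ell=1$, we subtract the known block of $T_0$ instead.

By (A.2), the row and column sums of $\mathbb E\widehat D_{ij}^2$ are at most $\nu^2:=17s\zeta_\ell^2$. In particular, $D$ lies in the convex set $\mathcal K$ of matrices whose rows and columns have norm at most $\nu$.

Suppose we hold $F\in\mathcal K$ and a number $\omega\ge\|D-F\|$. Draw fresh partitions, and select each block independently with probability $p$. Query the selected blocks, and put
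$$Y_{ab}=p^{-1}\mathbb 1(\text{block }ab\text{ is selected})\,(\widehat D_{ab}-F_{ab}).$$
Given the partitions, these matrices are independent, and their means add up to $D-F$. By Lemma 3 applied to each column, followed by Lemma 2,
$$\Big\|\sum_{a,b}\mathbb EY_{ab}Y_{ab}^T\Big\|\le\frac1p\Big(\max_a\|(D-F)_{I_a,:}\|^2+3\nu^2\Big)\lesssim\frac{\beta\omega^2+L\nu^2}p.$$
The same bound holds for the transposes.

Add the clipped sum in (B.1) to $F$, and replace the result by a nearest point of $\mathcal K$ in operator norm. The last step at most doubles the error. The new error is therefore at most
$$C\sqrt{L\beta/p}\;\omega+CL\nu/\sqrt p\le\omega/2+C'L\sqrt s\,\zeta_0.$$
Start from $F=0$ and $\omega=\sqrt d\,\nu$. After $L$ repetitions we obtain $F_\ell$ with $\|F_\ell-D\|\lesssim L\sqrt s\,\zeta_0$.

**III.** The matrix $T_0+\sum_\ell F_\ell$ is within $CL^2\sqrt s\,\zeta_0$ of $T_{\ell_1}$ in operator norm. Together with (B.2), this gives the decomposition. Symmetrization preserves both bounds.

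W.h.p. each repetition selects $O(Lpg^2)$ blocks, and so uses $O(LNg^2)$ samples. There are at most $L^2$ repetitions, so $n/2$ samples suffice. No query depends on the data. $\square$

### B.2 Removing the Low-rank Error

**Lemma 4.** *Let $\delta_0=CL^{3/2}\sqrt{d/N'}\le1$. Given $Y\in\mathbb R^{d\times m}$, one can estimate $\Sigma^*Y$ from $gN'$ messages with an error $\Xi$ that has the following property. For each fixed matrix $U$ with at most $m$ orthonormal columns, w.h.p.*
$$\|\Xi\|\le\delta_0\|Y\|,\qquad\|U^T\Xi\|\le\delta_0\sqrt{m/d}\,\|Y\|.$$

**Proof.** By a QR factorization, we may assume that $Y$ has orthonormal columns. Split the coordinates into $g$ fixed sets of size at most $m$, with projections $\Pi_a$. Use $N'$ samples for each set. Transmit $\Pi_a\dot X_{t1}$ and the independently dithered signs $\dot Z_t$ of $Y^TX_t$. The estimate is the sum of the terms $(\gamma^2/N')\Pi_a\dot X_{t1}\dot Z_t^T$. As in (1.2), its bias is negligible and $\|\mathbb E\dot Z_t\dot Z_t^T\|\le2$.

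Multiply the terms on the left by $U^T$, where for now $U$ has any number $r$ of orthonormal columns. Each term has norm at most $\gamma^2m/N'$. By (1.2), the first variance in Proposition 1(a) is at most $2\gamma^4m/N'$.

For the second variance, note that
$$\sum_a\mathbb E\big[\|U^T\Pi_a\dot X_{t1}\|^2\mid X_t\big]\le r+\gamma^{-2}\sum_a\|U^T\Pi_a[X_t]_\gamma\|^2.$$
W.h.p. $[X_t]_\gamma=X_t$, and $|u^T\Pi_aX_t|\le\gamma\|\Pi_au\|$ for all $a$ and all columns $u$ of $U$. The right side is then at most $2r$. Since $\dot X_{t1}$ and $\dot Z_t$ are independent given $X_t$, the second variance is at most $5\gamma^4r/N'$.

Proposition 1(a) now gives $\|U^T\Xi\|\lesssim L^{3/2}\sqrt{(r+m)/N'}$. Take $U=I$ for the first claim and $r\le m$ for the second. $\square$

**Proof of Theorem 2.** We may assume that the claimed bound is below a small constant, since otherwise we can output zero. Start from $\widetilde\Sigma$ in Lemma 1. If $m<L$, its error is already $O(\delta_1)$.

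Otherwise, let $r=\lfloor cm\rfloor$ and $\Delta=\Sigma^*-\widetilde\Sigma$. Then $\sigma_{r+1}(\Delta)\le2\delta_1$ and $\|\Delta\|\le2\sqrt B\,\delta_1$. We use Lemma 4 with $N'=\lfloor cn\beta/L^3\rfloor$, so that $\delta_0\asymp L^3\sqrt{d/(n\beta)}$.

**I.** Suppose we know a number $\lambda\le2\sqrt B\,\delta_1$ with
$$\lambda\ge\max\{\|\Delta\|,\ 4\sigma_{r+1}(\Delta),\ CL\delta_0\}.\tag{B.3}$$
Let $Y_0\in\mathbb R^{d\times m}$ have i.i.d. $N(0,1/d)$ entries, and put $\kappa=(d/m)^{1/(2L)}\in[1,2]$. Since $\widetilde\Sigma$ is known, Lemma 4 lets us compute
$$Y_{l+1}=\frac\kappa\lambda(\Delta Y_l+\Xi_l),\qquad l=0,\dots,L.$$

Let $U$ contain $r$ eigenvectors of $\Delta$ whose eigenvalues are largest in modulus. Define
$$\Lambda=U^T\Delta U/\lambda,\qquad x_l=\kappa^{L-l}U^TY_l,\qquad y_l=(I-UU^T)Y_l.$$
The $r\times m$ matrix $x_0$ has i.i.d. $N(0,1/m)$ entries. Since $m\ge L$, the standard bounds on Gaussian singular values give $\|x_0x_0^T-I\|\le1/8$ and $\|Y_0\|\le3$ w.h.p.

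As long as $\|Y_l\|\le8$, Lemma 4 and (B.3) give
$$\|x_{l+1}-\Lambda x_l\|\le8\delta_0/\lambda,\qquad\|y_{l+1}\|\le\|y_l\|/2+16\delta_0/\lambda.$$
By induction, $\|x_l\|\le2$, $\|y_l\|\le3$ and $\|Y_l\|\le8$ for all $l\le L+1$. Since $2^{-L}\le\delta_0/\lambda$, the matrices $y_L$ and $y_{L+1}$ have norm $O(\delta_0/\lambda)$.

Consequently, the symmetric part $\Psi$ of $Y_{L+1}Y_L^T/\kappa$ satisfies
$$\Psi=U(\Lambda^{2L+1}+\Psi_1)U^T+\Psi_2,\qquad\|\Psi_1\|\le\tfrac14,\qquad\|\Psi_2\|\le C\delta_0/\lambda\le\tfrac14.$$

**II.** Add $\lambda\Psi/(2L+1)$ to $\widetilde\Sigma$, and call the new error $\Delta'$. The function $x-x^{2L+1}/(2L+1)$ is odd and increasing on $[-1,1]$. Hence
$$\|\Delta'\|\le\lambda\Big(1-\frac1{4L+2}\Big),\qquad\sigma_{r+1}(\Delta')\le\sigma_{r+1}(\Delta)+C\delta_0/L.$$

Start with $\lambda=2\sqrt B\,\delta_1$. Repeat this update, reducing $\lambda$ by the displayed factor, until $\lambda\le C'(\delta_1+L\delta_0)$. This takes $O(L^2)$ updates. Throughout, $\sigma_{r+1}(\Delta)\le2\delta_1+CL\delta_0$, so (B.3) remains valid if $C'$ is large.

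The $O(L^3)$ applications of Lemma 4 use at most $n/2$ samples. The final error is $O(\delta_1+L\delta_0)$, as claimed. $\square$

## C Proofs: Lower Bounds

### C.1 Information in a Message

Let $X=W+Z$, where $W\sim N(0,K)$ and $Z\sim N(0,I)$ are independent and $\|K-I\|\le1/2$. Then $\|X\|_{\psi_2}\le3$. For a possibly randomized message $M$ computed from $X$, define
$$U=\mathbb E[Z\mid W,M],\qquad V=\mathbb E[ZZ^T-I\mid W,M].$$
As functions of $(W,M)$, these do not depend on $K$. We write $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

The next lemma uses the argument of [5].

**Lemma 5.** *For a $B$-bit message or a linear message in $\mathbb R^B$, and for every $w$,*
$$\mathbb E[\|U\|^2\mid W=w]\lesssim B,\qquad\mathbb E[\|V\|_{\rm F}^2\mid W=w]\lesssim B^2.$$

**Proof.** Given $W=w$, consider a value of the message that has probability $p$. We have $\mathbb Ee^{v^TZ}=e^{\|v\|^2/2}$. We also have $\mathbb Ee^{\langle D,ZZ^T-I\rangle/4}\le e$ for symmetric $D$ with $\|D\|_{\rm F}\le1$.

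Condition on this value and apply Jensen's inequality, with $v=U$ and $D=V/\|V\|_{\rm F}$. This gives
$$\|U\|^2\le2\log(1/p),\qquad\|V\|_{\rm F}\le4\log(e/p).$$
The mean of $1/p$ is at most $2^B$, and both $\log x$ and $\log^2(ex)$ are concave for $x\ge1$. The claims follow.

For a linear message, let $\Pi$ be the projection onto its row space. Then $U=\Pi Z$ and $V=\Pi ZZ^T\Pi-\Pi$, so the two means are at most $B$ and $B^2+B$. $\square$

**Lemma 6.** (a) *For symmetric $D$, the score of $M$ in the family $K+xD$ at $x=0$ is $\frac12\mathbb E[\langle D,V\rangle\mid M]$. If $\|D\|_{\rm F}\le1/L$, the laws of $M$ under $K$ and $K+D$ satisfy*
$$\mathsf H^2\lesssim\mathbb E_K\langle D,V\rangle^2+\mathrm{negl}.$$

(b) *Suppose that $W_i$ is standard normal and independent of the remaining coordinates $W_{-i}$. If $\phi=\phi(W)$ satisfies $\mathbb E[\phi\mid W_{-i}]=0$, then for every $\kappa>0$,*
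$$\|\mathbb E[\phi\mid M]\|_2\le3\kappa\|U_i\|_2+\|\phi\,\mathbb 1(|\phi|>\kappa)\|_2.$$

**Proof.** For bounded $f$, the function $F(w)=\mathbb E[f(M)\mid W=w]$ is smooth. Its gradient is $\mathbb E[f(M)U\mid W=w]$ and its Hessian is $\mathbb E[f(M)V\mid W=w]$.

(a) The identity $\frac d{dx}\mathbb E_{K+xD}F=\frac12\mathbb E_{K+xD}\langle D,\nabla^2F\rangle$ identifies the score. Put
$$J(w)=\mathbb E[\langle D,V\rangle^2\mid W=w]\le2\|D\|_{\rm F}^2.$$
The Fisher information at $x$ is at most $\frac14\mathbb E_{K+xD}J$, and therefore $\mathsf H^2\lesssim\int_0^1\mathbb E_{K+xD}J\,dx$.

Under $N(0,K+xD)$, the log-likelihood ratio against $N(0,K)$ is a Gaussian quadratic form. Its mean is $O(\|D\|_{\rm F}^2)$ and its sub-exponential norm is $O(\|D\|_{\rm F})$. It therefore exceeds $\log2$ with negligible probability. Hence $\mathbb E_{K+xD}J\le2\,\mathbb E_KJ+\mathrm{negl}$.

(b) First let $|\phi|\le\kappa$, and put
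$$\psi(w)=e^{w_i^2/2}\int_{w_i}^\infty\phi(x,w_{-i})e^{-x^2/2}\,dx.$$
Because $\phi$ is conditionally centered, $|\psi|\le\sqrt{\pi/2}\,\kappa$. Integration by parts gives
$$\mathbb E[\phi f(M)]=\mathbb E[\psi\,\partial_iF]=\mathbb E[\psi U_if(M)].$$
Thus $\|\mathbb E[\phi\mid M]\|_2\le\sqrt{\pi/2}\,\kappa\|U_i\|_2$.

In general, split $\phi$ according to whether $|\phi|\le\kappa$, and center both parts given $W_{-i}$. The first part is then bounded by $2\kappa$. Centering does not increase the $L^2$ norm of the second. $\square$

The following is a standard estimate for Hellinger processes; compare [18, Chapter V].

**Lemma 7.** *Let $P,P'$ be equivalent laws of $(M_1,\dots,M_n)$. Let $\mathsf H_t^2$ be the squared Hellinger distance between their conditional laws of $M_t$ given the past. If $\eta=\mathbb E_P\sum_t\mathsf H_t^2$, then $\mathrm{TV}(P,P')\le8\sqrt\eta$.*

**Proof.** Let $y_t$ be the square root of the likelihood ratio at time $t$. Under $P$, its conditional mean given the past is $y_{t-1}(1-\mathsf H_t^2)$.

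Let $T$ be the first time that $y_t>2$, or $n$ if there is no such time. Then $\mathbb Ey_T\ge1-2\eta$ and $\mathbb Ey_T^2=1$, so $\mathbb E(1-y_T)^2\le4\eta$. It follows that
$$\mathrm{TV}=\mathbb E(1-y_n^2)_+\le P(y_T>2)+2\,\mathbb E|1-y_T|\le4\eta+4\sqrt\eta.$$
This proves the claim for $\eta\le1$, and it is trivial otherwise. $\square$

### C.2 Hard Instances

For an $h\times h$ matrix $A$ with $2h\le d$, we take
$$K=I+\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
with the last matrix padded by zeros. We write $V_i\in\mathbb R^h$ for the part of $V$ in the positions of row $i$ of $A$. An estimator of $\Sigma^*=I+K$ provides an estimator $\widehat A$ whose error is no larger.

Let $\mathcal G(k,\rho)$ be the set of $A$ with $\|A\|\le1/2$, with entries in $\{0,\pm\rho\}$, and with at most $2k$ non-zero entries in each row and column.

**Proposition 2.** *Let $k$ be an integer with $L\le k\le d/8$, and put $h=k\lfloor d/(2k)\rfloor$. Consider any $B$-bit or linear protocol. The following hold for a small absolute constant $c$.*

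(a) *If $\rho\sqrt k\le c/L$ and $\rho^2n\beta^2\le c$, the worst-case risk over $\mathcal G(k,\rho)$ is $\gtrsim\rho\sqrt k$.*

*If $\rho k\le c/L^2$, the worst-case risk is $\gtrsim\rho k$ in each of the following cases.*

(b) *We have $k\le\sqrt d$ and $\rho^2n\beta\le c/L^3$.*

(c) *The protocol is memoryless and $k\rho^2n\beta^2\le c$.*

(d) *The protocol is memoryless, $\rho^2n\beta\le c/L^3$, and $k^2\rho^2n\beta^2\le cd$.*

We bound Bayes risks, so the seed may be fixed. Note that $h\asymp d$. Put $\tau=k/h$, and split the columns of $A$ into $k$ groups of size $1/\tau$.

**Proof of (a).** A *cell* $e$ consists of a row and a group. Give each cell an independent fair bit $\theta_e$. If $\theta_e=0$, the cell is zero. Otherwise it has one entry $\pm\rho$, with uniform position and sign.

Let $\mathcal E_e$ be the event that $A$, with cell $e$ erased, has norm at most $1/4$ and fewer than $2k$ non-zero entries in each column. Proposition 1(a) bounds this norm by $C\rho\sqrt{kL}$ w.h.p. The column counts are binomial with mean at most $k/2$. Hence $\mathcal E_e$ holds w.h.p. On this event, $A\in\mathcal G(k,\rho)$ whatever cell $e$ contains.

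Condition on the other cells, and let $P_0,P_1$ be the laws of the messages given $\theta_e=0,1$. Write $V_t$ for the matrix $V$ at step $t$. On $\mathcal E_e$, Lemmas 6(a) and 7 and convexity give
$$\mathrm{TV}(P_0,P_1)^2\lesssim\rho^2\tau\sum_{(i,j)\in e}\sum_t\mathbb E_0(V_{t,i})_j^2+\mathrm{negl}.$$
The law $P_0$ is the true one when $\theta_e=0$. This event has probability $1/2$ and is independent of the other cells. So we may sum over $e$ under the true law and use Lemma 5:
$$\frac1{hk}\sum_e\mathbb E\big[\mathbb 1(\mathcal E_e)\,\mathrm{TV}(P_0,P_1)^2\big]\lesssim\frac{\rho^2\tau nB^2}{hk}+\mathrm{negl}\lesssim\rho^2n\beta^2+\mathrm{negl}.$$
Every rule therefore misclassifies a constant expected fraction of the bits $\theta_e$, even if errors are counted only when $A\in\mathcal G(k,\rho)$.

Declare $\theta_e=1$ when $\widehat A$ has an entry of modulus at least $\rho/2$ in cell $e$. Each mistake contributes at least $\rho^2/4$ to $\|\widehat A-A\|_{\rm F}^2$. If $f\in[0,1]$ is the fraction of mistakes, then
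$$\|\widehat A-A\|\ge\|\widehat A-A\|_{\rm F}/\sqrt h\ge\rho\sqrt k\,f/2.\qquad\square$$

**Proof of (b)–(d).** The three cases use the same prior.

**I. Reduction to one row.** Let $u$ be uniform on $\{\pm1\}^h$. Let $\xi\in\{0,1\}^h$ have one entry equal to one in each group, at independent uniform positions. Then $\mathbb E\xi=\tau\mathbf 1$ and $\operatorname{Cov}(\xi)\preceq\tau I$. The entrywise product $a=\rho\,u\circ\xi$ satisfies
$$\|a\|^2=k\rho^2,\qquad\mathbb E[a\mid u]=\rho\tau u,\qquad\mathbb E[aa^T\mid u]\preceq\rho^2(\tau I+\tau^2uu^T).\tag{C.1}$$
Given $u$, let the rows of $A$ be independent. Row $i$ is a copy of $a$ multiplied by an independent fair bit $\theta_i$.

Let $\mathcal E_i$ be the event that the other rows put fewer than $2k$ non-zero entries in each column. It holds w.h.p., and it implies $A\in\mathcal G(k,\rho)$.

Condition on $u$ and on the other rows, and assume $\mathcal E_i$. Write $P_0$ and $P_a$ for the laws of the messages when row $i$ is zero and $a$, respectively. It suffices to prove that
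$$\mathrm{TV}(P_0,\mathbb E_aP_a)\le1/2\tag{C.2}$$
with probability at least $1/2$ over a uniform index $i$ and the conditioning.

Indeed, every rule then misclassifies an expected fraction at least $1/8$ of the bits $\theta_i$, even if it knows $u$ and errors are counted only on $\mathcal G(k,\rho)$. We have $Au=\rho k\theta$. If thresholding $\widehat Au$ at $\rho k/2$ makes a fraction $f$ of mistakes, then
$$\|\widehat A-A\|\ge\|(\widehat A-A)u\|/\sqrt h\ge\rho kf/2.$$

**II. Linearization.** Consider one step of the protocol, with the past fixed. In this step, $\mathbb E_0$ refers to the current sample when row $i$ is zero. Under this law $W_i$ is standard normal and independent of $W_{-i}$. Put $\iota_t=\mathbb E_0U_i^2$, which is a function of the past.

Let $\Omega$ be the inverse covariance of $W_{-i}$, so that $\|\Omega\|\le2$. Let $Y$ be the part of $\Omega W_{-i}$ indexed by the columns of $A$. When row $i$ equals $a$, the law of $W_{-i}$ is unchanged, and
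$$W_i\mid W_{-i}\sim N(a^TY,\ 1-a^T\Omega a).$$
Here $a$ is padded with zeros where necessary.

Let $r_a(W)$ be the resulting likelihood ratio. On the high probability event where $|W_i|\le\sqrt L$ and $|a^TY|\le\sqrt L\|a\|$, Taylor expansion gives
$$r_a=1+W_i\,a^TY+O(L^2\|a\|^2).$$
Also $\mathbb E_0r_a^4\le C$, because $\|a\|\le c/L^2$.

Define
$$\phi_a=[W_i]_{\sqrt L}\,[a^TY]_{1/(2\sqrt L)}.$$
This function is odd in $W_i$ and bounded by $1/2$, so $1+\phi_a$ is also a likelihood ratio. Let $\widetilde P_a$ be the law of the messages when the $W_t$ are drawn with this ratio. Put
$$f_{a,t}=\mathbb E_0[\phi_a\mid M_t],\qquad z_t=\mathbb E_0[W_iY\mid M_t],\qquad G_t=\mathbb E_0z_tz_t^T.$$
The one-step likelihood ratio of $\widetilde P_a$ to $P_0$ is $1+f_{a,t}$. Uniformly over $a$ and the past,
$$|f_{a,t}|\le\tfrac12,\qquad\|f_{a,t}-a^Tz_t\|_2=\mathrm{negl}.\tag{C.3}$$

Apply Lemma 6(b) to $W_iv^TY$ for unit vectors $v$, with $\kappa=L$. Apply it also to $r_a-1-\phi_a$, with $\kappa=CL^2k\rho^2$. In both cases the tail term is negligible, by the Cauchy–Schwarz inequality. Since $1+f_{a,t}\ge1/2$, we obtain
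$$\|G_t\|\lesssim L^2\iota_t+\mathrm{negl},\qquad\mathsf H_t^2(P_a,\widetilde P_a)\lesssim L^4k^2\rho^4\iota_t+\mathrm{negl}.\tag{C.4}$$

As in part (a), $P_0$ is the true law when $\theta_i=0$. By Lemma 5, the mean of $\sum_t\iota_t$ under $P_0$ is therefore $O(nB/h)$, on average over $i$ and the conditioning. By Markov's inequality, it is $O(n\beta)$ with probability at least $0.9$. In cases (b) and (d), we restrict to this event.

**III. Case (b).** Stop the protocol just before $\sum_t\iota_t$ would exceed $C'n\beta$. For large $C'$, this happens with $P_0$-probability at most $0.1$. So the distance in (C.2) is at most $0.1$ plus the corresponding distance for the stopped protocol.

For the stopped protocol, (C.4) gives the following bounds on every path:
$$\rho^2\sum_t\|G_t\|\le\eta,\qquad\sum_t\mathsf H_t^2(P_a,\widetilde P_a)\le\eta.\tag{C.5}$$
Here $\eta=Cc/L+\mathrm{negl}$. By Lemma 7, we may replace $P_a$ by $\widetilde P_a$ at a cost of $8\sqrt\eta$.

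Suppose that $a$ and $a'$ differ in only one group. Then $\|a-a'\|^2\le2\rho^2$. By (C.3), the one-step $\chi^2$ divergence between $\widetilde P_a$ and $\widetilde P_{a'}$ is at most $C\rho^2\|G_t\|+\mathrm{negl}$. Under $\widetilde P_{a'}$, the squared likelihood ratio divided by $\prod_t(1+\chi_t^2)$ is a martingale. Hence (C.5) gives
$$1+\chi^2(\widetilde P_a\|\widetilde P_{a'})\le e^{C\eta+\mathrm{negl}}\le2.\tag{C.6}$$

We now work under the mixture $\widetilde P=\mathbb E_a\widetilde P_a$. Fix a group, and condition on the positions chosen in all other groups. Let $\widetilde P_j$ be the law of the messages when the position in this group is $j$, and put $\bar P=\tau\sum_j\widetilde P_j$. The posterior probability of $j$ is $p_j=\tau\,d\widetilde P_j/d\bar P$. Convexity and (C.6) give
$$\mathbb E\sum_jp_j^2=\tau^2\sum_j\big(1+\chi^2(\widetilde P_j\|\bar P)\big)\le2\tau.$$
By Jensen's inequality, the bound remains true without conditioning on the other groups.

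Let $\bar a_t$ be the posterior mean of $a$ after $t$ messages. Summing over the groups and applying Doob's inequality gives
$$\mathbb E\max_t\|\bar a_t\|^2\le8\rho^2k\tau\lesssim\rho^2,$$
where the last step uses $k\le\sqrt d$.

By (C.3), the one-step likelihood ratio of $\widetilde P$ to $P_0$ equals $1+\bar a_{t-1}^Tz_t$, up to a negligible error in $L^2$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ now give
$$\mathrm{KL}(\widetilde P\|P_0)\le2\,\mathbb E\Big[\max_t\|\bar a_t\|^2\sum_t\|G_t\|\Big]+\mathrm{negl}\lesssim\eta+\mathrm{negl}.$$
Pinsker's inequality proves (C.2).

**IV. A bound for memoryless protocols.** Put $\Gamma=\sum_t\mathbb E_0V_{t,i}V_{t,i}^T$. We claim that, with probability at least $0.9$ over $i$ and the conditioning,
$$\operatorname{tr}\Gamma+u^T\Gamma u\lesssim nB^2/h.\tag{C.7}$$

For this step, modify the prior as follows. Generate the rows in order, and set all further rows to zero once some column has $2k$ non-zero entries. Then $A\in\mathcal G(k,\rho)$ always. Nothing changes on $\mathcal E_i\cap\{\theta_i=0\}$.

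We first show that one sample satisfies $I(u;W)\lesssim1$. Bound this mutual information by $\mathbb E\,\mathrm{KL}(P_{W|u}\|N(0,I))$. Reveal first the coordinates of $W$ that do not index rows of $A$; they are standard normal. Then reveal $W_1,\dots,W_h$ in order.

By convexity, the $i$-th term of the chain rule can only increase if we also condition on the preceding rows of $A$. Given these rows and $u$, row $i$ is independent of the revealed coordinates. It is either zero or has its original law. Define $r_a$ and $\Omega$ as in Step II, using only the revealed coordinates and $W_i$. A Gaussian integral gives
$$\mathbb E_0r_ar_{a'}=(1-a^T\Omega a')^{-1}.$$
Let $a,a'$ be independent given $u$. By convexity, the inequality $\mathrm{KL}\le\chi^2$ and (C.1), the $i$-th term is at most
$$\mathbb E\frac1{1-a^T\Omega a'}-1\lesssim\|\mathbb E[a\mid u]\|^2+\|\mathbb E[aa^T\mid u]\|_{\rm F}^2\lesssim\frac{\rho^2k^2}h.$$
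Summing over $i$ gives $I(u;W)\lesssim\rho^2k^2\le1$.

For a fixed matrix $F$ and uniform signs $u$, we have $\mathbb E\exp(\|Fu\|^2/(4\|F\|_{\rm F}^2))\le\sqrt2$. Since the protocol is memoryless, $M_t$ is independent of $u$ given $W_t$. The variational formula for relative entropy therefore gives
$$\mathbb E\Big[\sum_i(u^TV_{t,i})^2\ \Big|\ W_t,M_t\Big]\lesssim\|V_t\|_{\rm F}^2\big(1+\mathrm{KL}(P_{u|W_t}\|P_u)\big).$$
Lemma 5 holds for every value of $W_t$, so the mean of the right side is $O(B^2)$.

Sum over $t$, and keep only the rows for which $\mathcal E_i$ holds and $\theta_i=0$. The trace is bounded directly by Lemma 5 in the same way. Markov's inequality then gives (C.7).

**V. Case (c).** By Lemmas 6(a) and 7, followed by (C.1) and (C.7),
$$\mathrm{TV}(P_0,\mathbb E_aP_a)^2\lesssim\mathbb E_a\,a^T\Gamma a+\mathrm{negl}\lesssim\frac{\rho^2\tau nB^2}h+\mathrm{negl}\lesssim k\rho^2n\beta^2+\mathrm{negl}.$$
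This proves (C.2).

**VI. Case (d).** The numbers $\iota_t$ and the matrices $G_t$ no longer depend on the past. Hence (C.5) holds without stopping, and we may again replace $P_a$ by $\widetilde P_a$.

The vector $z_t$ is the score for row $i$. By Lemma 6(a), it equals $\mathbb E_0[V_{t,i}\mid M_t]$. Therefore $G:=\sum_tG_t\preceq\Gamma$. Put $H=\rho^2\operatorname{diag}(u)\,G\operatorname{diag}(u)$. By (C.5) and (C.7),
$$0\preceq H\preceq I/L,\qquad\omega:=\tau^2(\operatorname{tr}H+\mathbf 1^TH\mathbf 1)\lesssim k^2\rho^2n\beta^2/d\le c.$$
Since $H^2\preceq H$ and $\operatorname{Cov}(\xi)\preceq\tau I$,
$$\|\mathbb EH\xi\|\le\sqrt\omega,\qquad\tau\,\mathbb E\|H\xi\|^2\le\omega,\qquad\tau\,\mathbb E|\mathbf 1^TH\xi|\le\omega+\sqrt\omega.$$

Each coordinate of $H\xi$ is a sum of independent terms, one for each group. Their squared ranges add up to at most $4\|H\|^2$. By the inequalities of Hoeffding and Markov, the set
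$$\mathcal S=\big\{\xi:\ \|H\xi\|_{\max}\le1,\ \ \tau\mathbf 1^TH\xi+\tau\|H\xi\|^2\le0.01\big\}$$
has probability at least $0.99$.

Let $\xi\in\mathcal S$, and let $\xi'$ be a fresh draw. Independence of the groups and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E_{\xi'}e^{\xi^TH\xi'}\le\exp\Big(\tau\sum_j\big(e^{(H\xi)_j}-1\big)\Big)\le e^{0.01}.$$
The messages are independent, so (C.3) gives
$$\mathbb E_0\Big[\frac{d\widetilde P_a}{dP_0}\frac{d\widetilde P_{a'}}{dP_0}\Big]=\prod_t(1+\mathbb E_0f_{a,t}f_{a',t})\le e^{\xi^TH\xi'+\mathrm{negl}}.$$
The mixture conditioned on $\mathcal S$ therefore has $\chi^2$ divergence at most $e^{0.02}/0.99-1$ from $P_0$. Removing the conditioning costs at most $0.01$ in total variation. This proves (C.2). $\square$

### C.3 Proofs of the Main Statements

**Proof of Theorem 3.** We begin with a bound that covers small sparsity.

**I.** Take $h=\lfloor d/2\rfloor$ and $\rho=c\min\{1/L,(n\beta^2)^{-1/2}\}$. Compare $A=0$ with $A=\rho e_ie_j^T$ for a uniform pair $(i,j)$. These instances satisfy Assumption 1.

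By Lemmas 5, 6(a) and 7, the squared total variation distance is at most $C\rho^2nB^2/h^2+\mathrm{negl}\le1/4$. Thus every protocol has risk
$$\gtrsim\min\{1/L,\ (n\beta^2)^{-1/2}\}.\tag{C.8}$$

**II.** To prove (4.1), define
$$\begin{aligned}\rho_1&=(n\beta)^{-1/2},&k_1&=\min\big\{s\rho_1^{-q},\ \sqrt{d/\beta}\big\},\\k_2&=\min\big\{d,\ (s^2(n\beta^2)^q)^{1/(2-q)}\big\},\qquad&\rho_2&=(k_2n\beta^2)^{-1/2}.\end{aligned}$$
For $j=1,2$ we have $k_j\le d$ and $k_j\rho_j^q\le s$. Moreover,
$$\max_jk_j\rho_j\asymp\min\big\{\sqrt{d/(n\beta^2)},\ \varepsilon_q\big\}.$$
It therefore suffices to bound the risk below by a multiple of $L^{-2}\min\{1,k_j\rho_j\}$ for each $j$.

If $k_j<8L$, then $k_j\rho_j\lesssim L(n\beta^2)^{-1/2}$, and (C.8) suffices. Otherwise, take
$$k=\lfloor k_j/8\rfloor,\qquad\rho=cL^{-2}\min\{\rho_j,1/k_j\}.$$
The instances in $\mathcal G(k,\rho)$ satisfy Assumption 1, because $2^q+2k\rho^q\le2+s/4\le s$. Apply Proposition 2(d) for $j=1$ and Proposition 2(c) for $j=2$.

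**III.** For the first term in (4.2), apply Proposition 2(a) with
$$k=\lfloor s/8\rfloor,\qquad\rho=c\min\big\{(n\beta^2)^{-1/2},\ 1/(L\sqrt k)\big\}.$$
For the second term, apply Proposition 2(b) with
$$k=\big\lfloor\min\{s,\sqrt d\}/8\big\rfloor,\qquad\rho=cL^{-2}\min\big\{(n\beta)^{-1/2},\ 1/k\big\}.$$
In either case, use (C.8) instead if $k<L$. $\square$

**Proof of Corollary 1.** Replace an estimate by zero whenever its norm exceeds $18$. This does not increase the error, and it makes the error bounded. The high probability bounds in Theorems 1 and 2 then hold in expectation.

If the sample size condition for (2.4) or (2.5) fails, the corresponding rate is $\gtrsim L^{-2}$, and the zero estimator suffices. This reverses (4.1). To reverse (4.2), use Theorem 1 when $s\le\sqrt d$ and Theorem 2 otherwise.

Each of our messages is a randomized function of at most $B$ linear measurements. The upper bounds therefore hold for linear protocols as well. $\square$

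**Proof of Theorem 4.** Treat the random set of coordinates as part of the message, and let $\Pi$ be the projection onto it. Then $U=\Pi Z$ and $V=\Pi ZZ^T\Pi-\Pi$. In the notation of Step II of the proof of Proposition 2, Lemma 6(a) gives
$$\iota_t=\beta,\qquad G_t\preceq\mathbb E_0V_{t,i}V_{t,i}^T\preceq\beta^2I.$$

Take $k=\lfloor s/8\rfloor$ and $\rho=c/(\beta\sqrt n)$. The condition on $n$ gives $\rho k\le c/L^2$ and $L^4k^2\rho^4n\beta\le c^4$. By the second bound in (C.4), the estimates (C.5) hold with $\eta=Cc^2+\mathrm{negl}$, without stopping. The remainder of Step III proves (C.2), so the risk is $\gtrsim\rho k$. $\square$

## D Comparisons with Related Work

### D.1 Quantized and Compressive Covariance Estimation

The closest work is [10], from which we take the parameter class and the entrywise thresholding bound behind (A.2). The basic two-bit estimator is due to [14]. Later work treats heavy-tailed data [9] and the choice of the dithering scale [15]. These papers spend at least a constant number of bits on every entry, and measure their estimators against full-data rates.

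Azizyan, Krishnamurthy and Singh [4] study independent random projections of the samples. Without sparsity, they show that the effective sample size is of order $n\beta^2$. Cai and Zhang [7] give rates for sparse covariance matrices with missing data, in terms of the smallest number of joint observations of a pair of coordinates. That number is at most $n\beta^2$ under any schedule with $B$ coordinates per sample. Their bound is therefore never better than $s/(\beta\sqrt n)$. Theorem 1 improves it by a polynomial factor, and Theorem 4 shows that the choice of schedule is essential.

The sketching results in [11, 13] count the measurements needed to recover a sparse covariance matrix when its sketch is known exactly or up to a bounded error. They do not determine the number of samples needed.

### D.2 Communication Lower Bounds

Lemma 5 follows the Fisher information bounds of Barnes, Han and Özgür [5]. Lemma 6(b) is a data processing inequality in the spirit of [6]. Proposition 2(a) is an Assouad-type argument of the kind developed for interactive protocols in [1]. Comparisons of single entries give only the term $\sqrt s/(\beta\sqrt n)$. The row mixtures needed for the other terms go back to [8]; their analysis under compression is the content of Proposition 2(b)–(d).

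Dagan and Shamir [12] prove communication and memory lower bounds for finding one weakly correlated pair, a problem related to (C.8). Tan and Han [21] study sparse covariance estimation when the coordinates are divided between two agents, each of which encodes all its samples jointly. In our model an encoder sees every coordinate of a single sample, so the two settings are different.
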